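\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Detectability of communities in random graphs with arbitrary degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The point at which two communities become undetectable is known exactly for
the stochastic block model and its degree-corrected version.  In both it is
the point at which an eigenvalue of the non-backtracking matrix joins the
bulk of the spectrum.  We determine the threshold for the two-community
networks of Zhang, Nadakuditi, and Newman, and for a wider class containing
all three models, in which the attachment of a vertex to its community
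depends on its unobserved expected degree.  The threshold is given by an
explicit sum over the degree distribution and is exact at every finite mean
degree, power-law distributions included.  Above it a polynomial-time
algorithm does better than chance, and at or below it no algorithm does.
Except in the degree-corrected case it lies strictly below the
non-backtracking threshold, so communities can be found efficiently after
their eigenvalue has disappeared.
\end{abstract}

\maketitle

\section{Introduction}

Random graphs with planted communities make it possible to compare a method
of community detection with the best that any method could do.  For the
stochastic block model with two equal groups the comparison is complete.
Decelle \textit{et al.}~\cite{DKMZ} predicted a sharp detectability
threshold at the Kesten--Stigum bound, and Nadakuditi and
Newman~\cite{NN12} showed that for large degrees an eigenvalue of the
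adjacency matrix enters the spectral band at the same point.  The threshold
was proved by Mossel, Neeman, and Sly~\cite{MNS15,MNS18} and by
Massouli\'e~\cite{Mas14}.  At finite degree it is attained by the spectrum
of the non-backtracking matrix~\cite{Krz13,BLM}.  Recent work has extended
parts of this picture to more groups of equal expected
degree~\cite{MSS,OAI,DM}.

Less is known when the degrees are heterogeneous.  Gulikers, Lelarge, and
Massouli\'e~\cite{GLM17,GLM18} found the threshold of the degree-corrected
block model~\cite{KN11}, for sufficiently light-tailed degrees, and again it
agrees with the non-backtracking one.  That model is special, however,
because hubs and low-degree vertices place the same expected fraction of
their edges inside their own group.  Zhang, Nadakuditi, and
Newman~\cite{ZNN}, working with the model of Ball \textit{et
al.}~\cite{BKN}, studied networks without this property.  They calculated,
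for large degrees, the point at which the communities vanish from the
adjacency spectrum, and suggested that the network is then
indistinguishable from an unstructured one.  The corresponding point for
the non-backtracking matrix follows from a theorem of Stephan and
Massouli\'e~\cite{SM}.  Neither calculation says whether some other method
could do better.

Other work gives reason to think that one could.  When heterogeneity is
observed, in the form of edge labels~\cite{SM} or a known noise profile in a
dense matrix~\cite{GKKZ}, it pays to reweight the data.  But in a sparse
network the expected degrees are hidden, and the actual degrees are only
noisy measurements of them.  Belief propagation can be run in such
situations~\cite{DKMZ,ZMN}, but its stability need not determine the true
threshold, since the transition can be discontinuous~\cite{CLM}.

In this paper we find the exact threshold.  For the two-community networks
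of Ref.~\cite{ZNN}, with mean degree~$c$, degree distribution~$p_d$, and
community strength~$\theta$, we prove that the communities are detectable if
and only if
\begin{equation}
\frac{\theta^4}{c}\sum_{d=2}^\infty \frac{p_{d-2}^2}{d(d-1)\,p_d} > 1,
\label{eq:headline}
\end{equation}
and that they can then be detected in polynomial time.  This is one case of
a formula that also contains the thresholds of the ordinary and
degree-corrected block models.  To our knowledge the other cases were not
previously known.  The main new step is an inequality for mixtures of
Poisson distributions, which shows that the information a network carries
about its hidden expected degrees is never enough to make the communities
detectable below the threshold.

\section{The model}

Each of $n$ vertices independently receives an expected degree
$\kappa_i>0$, drawn from a fixed distribution, and a group label
$\sigma_i=\pm1$, drawn uniformly and independently of~$\kappa_i$.  We write
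$c=\E\kappa$ and assume only that $\E[\kappa\log(1+\kappa)]<\infty$, which
allows every power law with exponent greater than~2.  The \textit{type} of
vertex~$i$ is the vector
\begin{equation}
\bk_i=(\kappa_i,\sigma_i\theta_i),\qquad \theta_i=\theta(\kappa_i),
\end{equation}
where $\theta$ is a fixed function with $0<\theta(\kappa)\le\kappa$.  Given
the types, the numbers of edges $A_{ij}$, $i<j$, are independent Poisson
variables with means
\begin{equation}
\frac{\bk_i\cdot\bk_j}{cn}=\frac{\kappa_i\kappa_j}{cn}(1+s_is_j),
\qquad s_i=\frac{\sigma_i\theta_i}{\kappa_i}\in[-1,1].
\end{equation}
We call $s_i$ the \textit{spin} of the vertex.  This is the model of
Refs.~\cite{BKN,ZNN} for two symmetric groups, with independent types and
the conventional normalization taken to be~$cn$.

For the impossibility half of our result we will also assume that
\begin{equation}
\theta(\kappa)\ \text{is nondecreasing and}\
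\theta(\kappa)/\kappa\ \text{is nonincreasing.}
\label{eq:mono}
\end{equation}
One extreme of this class, $\theta\propto\kappa$, is the degree-corrected
block model.  The other, constant~$\theta$, is the family studied in
Ref.~\cite{ZNN}.

For large $n$ the degree of a vertex is Poisson with mean~$\kappa$.  The
degree distribution, and the average of a function~$f$ over vertices of
degree~$d$, are therefore
\begin{equation}
p_d=\frac{M_d}{d!},\qquad
\av{f}_d=\frac{\E[f\,\kappa^de^{-\kappa}]}{M_d},\qquad
M_d=\E[\kappa^de^{-\kappa}].
\end{equation}
We denote the mean and variance of the squared spin at degree~$d$ by
$v_d=\av{s^2}_d$ and $V_d=\av{s^4}_d-v_d^2$, and we define
\begin{equation}
\Lambda=\frac1c\sum_{d\ge2}W_d,\qquad W_d=d(d-1)\,p_d\,v_d^2 .
\label{eq:Lambda}
\end{equation}
The value $\Lambda=\infty$ is allowed.

An estimator sees the matrix~$\mathbf{A}$ and knows the distribution
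of~$\kappa$ and the function~$\theta$, but does not see the types.  It
returns labels $\hat\sigma_i=\pm1$, possibly at random, and its success is
measured by the overlap $Q=|n^{-1}\sum_i\sigma_i\hat\sigma_i|$.  We say that
the communities are detectable if the expected overlap can be kept away from
zero as $n\to\infty$.

\section{Calculation of the threshold}

In this section we prove the following result.

\begin{theorem}
(a) If $\Lambda>1$, there is a randomized polynomial-time algorithm for
which $\liminf_{n\to\infty}\E Q>0$.
(b) If $\Lambda\le1$ and condition~\eqref{eq:mono} holds, then $\E Q\to0$
for every estimator.
\end{theorem}

The quantity $\Lambda$ has a simple interpretation.  A weak signal passing
through a vertex of degree~$d$ is multiplied by~$v_d$ and copied onto $d-1$
edges, so $\Lambda$ is the factor by which its mean square grows at each
step.  For part~(b) we must show that nonlinear effects cannot sustain a
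signal when this factor is at most one.  For part~(a) we must extract the
signal using weights that depend on the very edges that carry it.  We begin
with part~(b).

\subsection{Reduction to a tree}

Following the strategy of Ref.~\cite{MNS15}, we first replace the network
by a tree.  Let $P$ be the distribution of a type and let
$P^*(\dd\bk)=\kappa P(\dd\bk)/c$.  Consider the branching process in which
the children of a vertex of type~$\bk$ form a Poisson process of intensity
\begin{equation}
\frac{\bk\cdot\bk'}{c}\,P(\dd\bk')=\kappa\,(1+ss')\,P^*(\dd\bk').
\label{eq:intensity}
\end{equation}
Let $\mathcal O_R$ denote the shape of the tree down to generation~$R$,
together with the types in generation~$R$.

Fix $R\ge1$, let $I$ be the set of vertices of the network at distance less
than~$R$ from vertex~1, and consider the subgraph formed by the edges that
touch~$I$.  The probability that this subgraph is a copy of a given rooted
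tree~$T$, with prescribed types, is
\begin{equation}
\frac{(n-1)\cdots(n-|T|+1)}{|\mathrm{Aut}\,T|\,(cn)^{|T|-1}}\;
\E\bigl[e^{-\Xi}\bigr]\prod_{ij\in T}\bk_i\cdot\bk_j\prod_{i\in T}P(\dd\bk_i),
\label{eq:density}
\end{equation}
where the expectation is over the types outside~$T$ and
\begin{equation}
\Xi=\frac1{cn}\sum_{i\in I}\bk_i\cdot
\Bigl(\mathbf K+\tfrac12\sum_{j\in I\setminus\{i\}}\bk_j\Bigr),
\qquad \mathbf K=\sum_{j\notin I}\bk_j .
\end{equation}
By the law of large numbers $\mathbf K/cn\to(1,0)$, so
$\Xi\to\sum_{i\in I}\kappa_i$.  Thus~\eqref{eq:density} converges pointwise
to the density of the branching process with root drawn from~$P$.  By
Scheff\'e's lemma it also converges in total variation.

Now reveal the whole network and all types outside~$I$.  When the subgraph
is a tree~$T$, Bayes' rule says that the types in~$I$ have conditional
distribution proportional to
$e^{-\Xi}\prod_{ij\in T}\bk_i\cdot\bk_j\prod_{i\in I}P(\dd\bk_i)$.  For
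$\mathbf K/cn$ near $(1,0)$ we have $\Xi\ge\frac12\sum_{i\in I}\kappa_i$.
By dominated convergence, the conditional mean of~$\sigma_1$ is therefore a
continuous function of $\mathbf K/cn$, $1/n$, and the types at distance~$R$,
wherever the normalizing integral is positive.  In the limit that integral
is positive almost surely.  Hence the conditional mean converges in
distribution to $\E[\sigma\mid\mathcal O_R]$, where $\sigma$ is the label of
the root.

Vertex~2 lies outside~$I$ with probability tending to one, so its label is
among the data revealed.  Also, expanding the square shows that every
estimator satisfies
$\E Q^2\le 1/n+\E\bigl|\E[\sigma_1\sigma_2\mid\mathbf A]\bigr|$.  We conclude
that for every~$R$
\begin{equation}
\limsup_{n\to\infty}\E Q^2\le\E\bigl|\E[\sigma\mid\mathcal O_R]\bigr| .
\label{eq:totree}
\end{equation}

\subsection{Information at a single vertex}

For a root drawn from~$P^*$, let $\nu_R$ be the distribution
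of~$\mathcal O_R$, and put $m_R=\E[s\mid\mathcal O_R]$ and $x_R=\E m_R^2$.
The variable~$m_R$ is symmetric about zero.  By the Markov property
$\E[s\mid\mathcal O_{R+1}]=\E[m_R\mid\mathcal O_{R+1}]$, so $x_R$ is
nonincreasing.  By Eq.~\eqref{eq:intensity}, the observation
$\mathcal O_{R+1}$ below a root of any given type consists of a
Poisson$(\kappa)$ number of independent observations, one for each child,
each with distribution $(1+s\,m_R)\,\dd\nu_R$.

We first simplify these observations by comparing them with an erasure
channel, an idea taken from Refs.~\cite{PW,RP}.  Let $\phi$ be a bounded
function of the root's type.  Condition on the number of children and on all
their observations but one, and let $a$ be the conditional mean of~$s$.  The
last observation has conditional distribution $(1+am_R)\,\dd\nu_R$, and it
shifts the posterior mean of~$\phi$ by $m_R\Cov(\phi,s)/(1+am_R)$.  It
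therefore increases the expected square of the posterior mean by
\begin{equation}
\Cov(\phi,s)^2\int\frac{m_R^2}{1-a^2m_R^2}\,\dd\nu_R
\;\le\;\Cov(\phi,s)^2\,\frac{x_R}{1-a^2},
\label{eq:increment}
\end{equation}
where we have used the symmetry of~$m_R$.  (If $|a|=1$ the increase is
zero.)  Equality holds when $m_R$ takes only the values $0$ and~$\pm1$.  In
that case the child is silent with probability $1-x_R$, and otherwise reports
the toss of a $\pm1$ coin with mean~$s$.  Replacing the children one at a
time by children of this kind can thus only increase the expected square of
the posterior mean.

Taking $\phi=\sigma$ and a root drawn from~$P$, and noting that nothing is
learned about~$\sigma$ when all children are silent, we get
\begin{equation}
\E\bigl[\E[\sigma\mid\mathcal O_{R+1}]^2\bigr]\le c\,x_R .
\label{eq:root}
\end{equation}
So it is enough to show that $x_R\to0$.  Next take $\phi=s$ and a root drawn
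from~$P^*$.  This root has $d-1$ children with probability $dp_d/c$, and its
type is then distributed according to~$\av{\cdot}_d$.  Hence
\begin{equation}
x_{R+1}\le F(x_R),\qquad
F(x)=\frac1c\sum_{d\ge1}d\,p_d\,\E\,\psi_N^{(d)},\qquad
N\sim\mathrm{Binomial}(d-1,x),
\label{eq:F}
\end{equation}
where $\psi_j^{(d)}$ is the expected square of the posterior mean of~$s$
after $j$ tosses, starting from the prior~$\av{\cdot}_d$.

For the moment we drop the index~$d$ and consider any symmetric prior on
$s\in[-1,1]$, with $v=\E s^2$ and $V=\Var(s^2)$.  If $|s|$ is constant then
$\psi_j\le jv^2$, which is the subadditivity behind the classical
result~\cite{EKPS}.  For a general prior this inequality is false, because
the tosses also carry information about~$|s|$.  For instance, a spin
taking the values $0$ and~$\pm1$ has $\psi_3=4v^2/(1+3v)$, which exceeds
$3v^2$ when $v<\frac19$.  We show instead that
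\begin{equation}
\psi_j\le v\bigl[1-(1-v)^j\bigr]+e_jV,\qquad
e_j=\sum_{i=2}^{j-1}(1-2^{1-i}).
\label{eq:coins}
\end{equation}

Both sides are continuous under rescaling of~$s$, so we may assume
$|s|<1$.  Let $S$ be the sum of the first $j$ tosses and let $a$ and~$b$ be
the posterior means of $s$ and~$s^2$.  From the case of equality
in~\eqref{eq:increment}, and the fact that $(b-a^2)/(1-a^2)\le b$, we have
\begin{equation}
\psi_{j+1}-\psi_j=\E\,\frac{(b-a^2)^2}{1-a^2}\le v^2+\Var(b)-\E[ba^2].
\label{eq:step}
\end{equation}
We bound the last two terms separately.
\begin{enumerate}
\item Raising $S$ by 2 multiplies the likelihood by $(1+s)/(1-s)$, which
increases with~$s$.  So $a$ is an odd nondecreasing function of~$S$.  The
likelihood of $|s|=\tanh h$ is proportional to $(1-s^2)^{j/2}\cosh Sh$, and
for $S\ge0$ the ratio $\cosh((S+2)h)/\cosh Sh$ increases with~$h\ge0$.  So
$b$ is a nondecreasing function of~$|S|$.  Chebyshev's association
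inequality now gives $\E[ba^2]\ge v\psi_j$.
\item For $j\le1$ we have $\Var(b)=0$.  For $j\ge2$, whatever the value
of~$s$, all the tosses agree with probability at least~$2^{1-j}$.  Thus $|S|$
can be generated by a mechanism which, with probability $2^{1-j}$ and
independently of~$s$, returns~$j$ without looking at~$s$.  Revealing whether
this happened, and revealing $s^2$ if it did not, can only increase the
variance of the posterior mean.  Hence $\Var(b)\le(1-2^{1-j})V$.
\end{enumerate}
Substituting in~\eqref{eq:step} gives
$\psi_{j+1}\le v^2+(1-v)\psi_j+(e_{j+1}-e_j)V$, and
Eq.~\eqref{eq:coins} follows by induction from $\psi_0=0$.

The coefficients are $e_j=0$ for $j\le2$, $e_3=\frac12$, $e_4=\frac54$, and
$e_5=\frac{17}8$, and they grow by less than one at each step.  Consequently
\begin{equation}
e_j\le\tfrac19\,j(j-1)\quad\text{for all } j.
\label{eq:ej}
\end{equation}

\subsection{Uncertainty in the expected degrees}

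At any one degree the variance~$V_d$ may be much larger than~$v_d^2$.  But
the priors at different degrees all come from a single Poisson mixture, and
this prevents it from being large on average.  We show that
if~\eqref{eq:mono} holds and $\Lambda<\infty$ then
\begin{equation}
\sum_{d\ge5}d(d-1)(d-2)\,p_dV_d\le
\tfrac32W_3+\tfrac53W_4+\tfrac92\sum_{d\ge5}W_d .
\label{eq:poisson}
\end{equation}

Since $\kappa^2s^2=\theta^2$, we have $M_dv_d=M_{d-2}\av{\theta^2}_{d-2}$.
Under~\eqref{eq:mono}, $\theta^2$ is nondecreasing in~$\kappa$ and $s^2$ is
nonincreasing.  The association inequality then gives
\begin{equation}
\av{s^4}_d=\frac{M_{d-2}}{M_d}\av{\theta^2s^2}_{d-2}\le v_dv_{d-2},
\qquad
\av{\theta^2}_{d+2}=\frac{\av{\theta^2\kappa^2}_d}{\av{\kappa^2}_d}
\ge\av{\theta^2}_d .
\label{eq:assoc}
\end{equation}
Define
\begin{equation}
Z_d=d(d-1)(d-2)\,p_d\,v_dv_{d-2},\qquad r_d=\frac{d(d+1)}{d-1}.
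\end{equation}
By the first inequality in~\eqref{eq:assoc}, the $d$th term on the left
of~\eqref{eq:poisson} is at most $Z_d-(d-2)W_d$.  By the second,
\begin{equation}
\frac{Z_{d+2}^2}{W_dZ_{d+4}}
=r_d\,\frac{M_{d+2}^2\,v_{d+2}}{M_dM_{d+4}\,v_{d+4}}
=r_d\,\frac{\av{\theta^2}_d}{\av{\theta^2}_{d+2}}\le r_d .
\label{eq:turan}
\end{equation}
It follows that $2Z_{d+2}\le r_dW_d+Z_{d+4}$.  For $d\ge5$ we have
$r_d-(d-2)=4+2/(d-1)\le\frac92$, and hence
\begin{equation}
d(d-1)(d-2)\,p_dV_d\le\tfrac92W_d+(Z_d-2Z_{d+2}+Z_{d+4}).
\end{equation}

The second differences telescope when summed over odd or over even~$d$.  At
the lower end they leave $Z_5-Z_7$ and $Z_6-Z_8$.  Equation~\eqref{eq:turan}
also implies $Z_{d+2}-Z_{d+4}\le\frac14r_dW_d$, so these are at most
$\frac32W_3$ and~$\frac53W_4$ respectively.

At the upper end they leave $Z_{d+4}-Z_{d+2}$, and it remains to check that
this has nonpositive limit inferior in each parity class.  If it did not,
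$Z_d$ would grow at least linearly along that class.  Since $Z_d\le d^3$, we
would have $Z_{d+4}\le2Z_{d+2}$ for infinitely many~$d$ in the class.  For
those~$d$, Eq.~\eqref{eq:turan} would give $W_d\ge Z_{d+2}/2r_d$, which is
bounded away from zero, contradicting $\Lambda<\infty$.  This
proves~\eqref{eq:poisson}.

\subsection{Networks below the threshold}

Suppose now that $\Lambda\le1$.  The function~$F$ is continuous on $[0,1]$,
so the limit~$x$ of the sequence~$x_R$ satisfies $x\le F(x)$.  We show that
$F(x)<x$ for all $0<x\le1$, which forces the limit to be zero.

First let $x\ge\frac35$.  Then $1-(1-x)^D\le x\sqrt D$ for every
integer~$D\ge0$.  This is trivial for $D\le1$, follows from $2-x<\sqrt2$ for
$D=2$, and follows from $x\sqrt3>1$ for $D\ge3$.  Using $\psi_0=0$,
$\psi_j\le v$, and the Cauchy--Schwarz inequality, we get
\begin{equation}
F(x)\le\frac xc\sum_{d\ge2}dp_d\,v_d\sqrt{d-1}
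\le x\sqrt{\Lambda\,(1-p_1/c)}<x .
\end{equation}

Now let $0<x<\frac35$, and insert~\eqref{eq:coins} into~\eqref{eq:F}.  For
$0\le y\le1$ and integer $D\ge1$,
\begin{equation}
1-y^D\le\frac{2D(1-y)}{2+(D-1)(1-y)},
\end{equation}
as one sees by summing the inequalities $y^j+y^{D-j}\le1+y^D$ over
$0<j<D$.  With $y=1-xv_d$ and $D=d-1$, the first term of~\eqref{eq:coins}
contributes to $cF(x)$ the amount
\begin{equation}
dp_dv_d\bigl[1-(1-xv_d)^{d-1}\bigr]
\le xW_d-x^2W_d\,\Phi\bigl((d-2)v_d\bigr),\qquad
\Phi(z)=\frac{5z}{10+3z}.
\end{equation}
The second term of~\eqref{eq:coins} contributes nothing for $d\le3$.  For
$d=4$ it contributes $2p_4V_4x^3$, which is at most
$x^2W_4(1-v_4)/(10v_4)$ because $V_4\le v_4(1-v_4)$.  For $d\ge5$ it
contributes at most $\frac19x^2d(d-1)(d-2)p_dV_d$, by~\eqref{eq:ej}, and we
sum these terms using~\eqref{eq:poisson}.  Altogether,
\begin{equation}
F(x)\le\Lambda x+\frac{x^2}{c}\sum_{d\ge2}W_d
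\bigl[B_d-\Phi\bigl((d-2)v_d\bigr)\bigr],
\label{eq:Fbound}
\end{equation}
where
\begin{equation}
B_2=0,\qquad B_3=\frac16,\qquad B_4=\frac5{27}+\frac{1-v_4}{10v_4},\qquad
B_d=\frac12\quad(d\ge5).
\end{equation}

We claim that for every $d\ge2$, writing $v=v_d\in(0,1]$,
\begin{equation}
B_d+\frac16\le\Phi\bigl((d-2)v\bigr)+\frac1{6(d-1)v^2}.
\label{eq:claim}
\end{equation}
For $d=2$ this is immediate.  For $d=3$ and~$4$ we use the
arithmetic--geometric mean inequality in the form
$\alpha v+\beta/v^2\ge3(\alpha^2\beta/4)^{1/3}$.
\begin{enumerate}
\item For $d=3$ the left side is~$\frac13$, and the right side is at least
$v/3+1/(12v^2)>0.39$.
\item For $d=4$ we have $1/(10v)\le1/(36v^2)+0.09$, so the left side is less
than $0.35+1/(36v^2)$.  The right side is at least $5v/8+1/(18v^2)$, and
$5v/8+1/(36v^2)>0.41$.
\item For $d\ge5$ put $z=(d-2)v$.  Since $(d-2)^2/(d-1)\ge\frac94$, it is
enough that $\frac23\le\Phi(z)+3/(8z^2)$.  After clearing denominators this
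says that $72z^3-160z^2+27z+90\ge0$.  The polynomial equals
$(z-1.4)^2(72z+41.6)+2.36z+8.464$, which is positive.
\end{enumerate}

Substituting~\eqref{eq:claim} into~\eqref{eq:Fbound}, and using
$W_d/[(d-1)v_d^2]=dp_d$, we arrive at
\begin{equation}
F(x)\le\Lambda x+\frac{x^2}6\Bigl(1-\Lambda-\frac{p_1}c\Bigr)<x .
\end{equation}
Thus $x_R\to0$.  Together with Eqs.~\eqref{eq:totree} and~\eqref{eq:root},
this proves part~(b) of the theorem, including the critical
case~$\Lambda=1$.

\subsection{Networks above the threshold}

We turn to part~(a), for which condition~\eqref{eq:mono} is not needed.
Our algorithm sums over long self-avoiding paths and evaluates the sum by
color coding~\cite{AYZ}, as in the work of Hopkins and Steurer~\cite{HS}
(see also Refs.~\cite{MNS18,Mas14}).  What is different here is that the
vertices carry weights depending on their degrees, and that the usual
centering of the edges is unavailable because the $\kappa_i$ are unknown.

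Choose a constant~$\Delta$ such that
\begin{equation}
\mu=\frac1c\sum_{d=2}^{\Delta}W_d>1,
\end{equation}
and set $g(d)=v_d$ for $d\le\Delta$ and $g(d)=0$ otherwise.  Let
$\ell=\lceil\log n/\log\mu\rceil$, and let $\gamma$ be a self-avoiding path
of $\ell$ steps in the complete graph on the $n$ vertices.  We declare a
subset $\mathcal S$ of its steps to be \textit{real} and the others
\textit{virtual}, and let $t_i$ and~$t_i'$ be the numbers of real and virtual
steps at vertex~$i$.  With $d_i$ the degree of~$i$ in the network and
$(y)_t=y(y-1)\cdots(y-t+1)$, define
\begin{equation}
X_\gamma=\sum_{\mathcal S}\Bigl(-\frac1{cn}\Bigr)^{\ell-|\mathcal S|}
\prod_{e\in\mathcal S}A_e\prod_{i\in\gamma}g(d_i)\,(d_i-t_i)_{t_i'} .
\label{eq:Xgamma}
\end{equation}
A real step follows an edge, while a virtual step jumps between the ends of
two edges.  We will see that the virtual steps cancel the unknown term
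$\kappa_i\kappa_j/cn$ in the mean of~$A_{ij}$.

In what follows $C$ denotes a constant that depends only on the model and
on~$\Delta$ and may change from line to line.  We can choose
$\epsilon=\epsilon_n$, with $n^{-1/5}\le\epsilon=o(1/\log n)$, so that with
probability tending to one
\begin{equation}
\Bigl|\frac1{cn}\sum_i\bk_i-(1,0)\Bigr|\le\epsilon,\qquad
\max_i\kappa_i\le\frac{cn}{10},
\label{eq:good}
\end{equation}
and the averages over vertices of the finitely many bounded functions used
below are within~$\epsilon$ of their means.  (For the first condition,
truncate at $\kappa=\sqrt n$.  The truncated average fluctuates by
$O(n^{-1/4})$, and the rest has mean size $o(1/\log n)$ by our moment
assumption.)  We fix types satisfying these conditions, and take all
expectations conditionally on them.

Call a vertex \textit{light} if $\kappa_i\le\log^2n$.  With probability
tending to one every other vertex has degree greater than~$\Delta$, and so
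has $g(d_i)=0$.  We may therefore analyze the algorithm as though it used
only paths through light vertices, at a cost of $o(1)$ in the expected
overlap.  In the next subsection we show that, for some constant $\delta>0$
and all large~$n$,
\begin{align}
\sum_{u,u'}\sigma_u\sigma_{u'}\sum_{\gamma}\E X_\gamma&\ge\delta\,n\mu^\ell,
\label{eq:first}\\
\sum_{u,u'}\sum_{\gamma,\gamma'}\bigl|\E X_\gamma X_{\gamma'}\bigr|
&\le C\mu^{2\ell},
\label{eq:second}
\end{align}
where $\gamma$ and~$\gamma'$ run over such paths from $u$ to~$u'$.

Granting these bounds, we proceed as follows.  Color the vertices uniformly
at random with $\ell+1$ colors.  A given path receives all the colors with
probability $\varpi\ge e^{-\ell-1}$.  The sum of $X_\gamma$ over such paths
from $u$ to~$u'$ can be computed in time $2^\ell n^{O(1)}$ by dynamic
programming.  The state consists of the current vertex, the set of colors
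used, and whether the last step was real.  Divide this sum by~$\varpi$,
average over $\lceil1/\varpi\rceil$ independent colorings, and multiply by
$n\mu^{-\ell}$.  Call the result~$Y_{uu'}$.  The total time is polynomial
in~$n$.

Two paths both receive all the colors with probability at most~$\varpi$, so
the second moment of the average is at most
$2\sum_{\gamma,\gamma'}|\E X_\gamma X_{\gamma'}|$.  Hence
\begin{equation}
\frac1{n^2}\sum_{u,u'}\sigma_u\sigma_{u'}\E Y_{uu'}\ge\delta,\qquad
\frac1{n^2}\sum_{u,u'}\E Y_{uu'}^2\le C .
\end{equation}
Let $\tilde Y_{uu'}$ be $Y_{uu'}$ truncated to $[-\Gamma,\Gamma]$, where
$\Gamma=2C/\delta$.  Since $|Y-\tilde Y|\le Y^2/\Gamma$, the first inequality
holds for~$\tilde Y$ with $\delta/2$ in place of~$\delta$.  Finally, pick a
vertex~$u$ uniformly at random and draw each $\hat\sigma_{u'}=\pm1$ with mean
$\tilde Y_{uu'}/\Gamma$.  Then
\begin{equation}
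\E Q\ge\E\Bigl[\frac{\sigma_u}{n}\sum_{u'}\sigma_{u'}\hat\sigma_{u'}\Bigr]
\ge\frac{\delta}{2\Gamma}-o(1),
\end{equation}
which is part~(a).

\subsection{Moments of the path sums}

It remains to prove Eqs.~\eqref{eq:first} and~\eqref{eq:second}.  For $D$
Poisson with mean~$\kappa$, define
\begin{equation}
g_1(\kappa)=\E\,g(D+1),\qquad g_2(\kappa)=\E\,g(D+2),\qquad
h(\kappa)=\E\,g(D+2)^2 .
\end{equation}
These functions are $O(e^{-\kappa/2})$, and they change by at most
$C\epsilon e^{-\kappa/2}$ when $\kappa$ is multiplied by $1+O(\epsilon)$.
Averaging over the distribution of~$\kappa$, our choice of~$g$ gives
\begin{equation}
\frac1c\,\E[\theta^2g_2]=\frac1c\,\E[\kappa^2h]=\mu .
\label{eq:mu}
\end{equation}
The first expression will govern the growth of the signal and the second
that of the noise.

Consider one path, or two paths with the same endpoints.  Let $U$ be the set
of their vertices and $\mathcal E$ the set of their steps, a step shared by
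both being counted once.  Expand $X_\gamma$ or $X_\gamma X_{\gamma'}$ and
remove the factors~$A_e$ using the identities
\begin{equation}
\E[Af(A)]=\omega\,\E f(A+1),\qquad
\E[A^2f(A)]=\omega\,\E f(A+1)+\omega^2\,\E f(A+2),
\end{equation}
valid for a Poisson variable of mean~$\omega$.  An unshared step~$ij$ then
has two states.  If real, it has weight $\omega_{ij}=\bk_i\cdot\bk_j/cn$ and
adds one to $d_i$ and~$d_j$.  If virtual, it has weight~$-1/cn$.  A shared
step has one \textit{principal} state, in which it is real in both paths, has
weight~$\omega_{ij}$, and adds one to both degrees.  Its four other states
have weights of size at most $C(1+\kappa_i)(1+\kappa_j)n^{-2}\log^4n$.

Apart from these additions, the degree of $i\in U$ is the sum of its degree
in the multigraph~$H$ of edges inside~$U$ and the number~$D_i$ of its edges
leaving~$U$.  The $D_i$ are independent of one another and of~$H$.  They are
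Poisson, with means $\lambda_i=\kappa_i(1+O(\epsilon))$,
by~\eqref{eq:good} and because all vertices of~$U$ are light.

We call each edge of~$H$, and each shared step not in its principal state, a
\textit{defect}.  We call a vertex \textit{exceptional} if it is an endpoint
of the paths, lies on both paths and meets an unshared step, or meets a
defect.  Fix the defects and average over the~$D_i$.  There are three kinds
of vertex.
\begin{enumerate}
\item An ordinary (that is, not exceptional) vertex on just one path
contributes
\begin{equation}
\E\bigl[g(D_i+t_i)\,(D_i)_{t_i'}\bigr]=\lambda_i^{t_i'}\,g_2(\lambda_i).
\label{eq:factor}
\end{equation}
We assign one factor of~$\lambda_i$ to each virtual step at~$i$.  The state
of a step between two such vertices then appears nowhere else and can be
summed out, giving
\begin{equation}
\frac{\bk_i\cdot\bk_j-\lambda_i\lambda_j}{cn}
=\frac{\sigma_i\sigma_j\theta_i\theta_j+O(\epsilon)\kappa_i\kappa_j}{cn}.
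\label{eq:cancel}
\end{equation}
\item An ordinary vertex on both paths meets two principal steps and
contributes~$h(\lambda_i)$.
\item An exceptional vertex contributes at most $Ce^{-\kappa_i/2}$ in
absolute value, whatever the states, because $g$ vanishes above~$\Delta$.
We bound each step meeting it by $C(1+\kappa_i)(1+\kappa_j)/n$, with a
further factor $n^{-1}\log^4n$ if the step is a defect.
\end{enumerate}

The exceptional vertices cut $\mathcal E$ into chains, each entirely shared
or entirely unshared.  We take absolute values and sum over the identities of
the vertices inside a chain, allowing repetitions.  This produces powers of
the $2\times2$ matrices
\begin{align}
\mathbf L&=\frac1{cn}\sum_i\bigl[g_2(\kappa_i)+C\epsilon e^{-\kappa_i/2}\bigr]
\mathbf y_i\mathbf y_i^T,\qquad
\mathbf y_i=(\theta_i,\sqrt{C\epsilon}\,\kappa_i),\\
\mathbf L'&=\frac1{cn}\sum_i\bigl[h(\kappa_i)+C\epsilon e^{-\kappa_i/2}\bigr]
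\bk_i\bk_i^T,
\end{align}
for unshared and shared chains respectively.  By~\eqref{eq:mu}, the
positive semidefinite matrix $\mathbf L$ has trace $\mu+O(\epsilon)$, and
$\mathbf L'=\operatorname{diag}(\mu,\E[\theta^2h]/c)+O(\epsilon)$.  Since
$\theta\le\kappa$, both have norm at most $\mu+O(\epsilon)$.  Because
$\epsilon\ell\to0$, a chain of $j$ steps between exceptional vertices $i$
and~$i'$ contributes at most $C(1+\kappa_i)(1+\kappa_{i'})\mu^j/n$.

An exceptional vertex meets at most four chains, so summing over its
identity costs at most~$Cn$.  The number of exceptional vertices minus the
number of chains is $|U|-|\mathcal E|$.  Define a \textit{pattern} to be a
path, or pair of paths, up to relabeling of the vertices.  The total
contribution of a pattern without defects, having $\xi$ exceptional vertices,
is then at most
\begin{equation}
C^{\xi}\,n^{|U|-|\mathcal E|}\,\mu^{|\mathcal E|}.
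\label{eq:pattern}
\end{equation}
Each defect can be placed in $O(\ell^2)$ ways and creates at most two
exceptional vertices.  It also brings a factor of at most
$Cn^{-1}\log^4n$, through either its weight or its probability.  So all terms
with defects together amount to $o(1)$ times the bound~\eqref{eq:pattern},
uniformly over patterns.

For the second moment, define an \textit{excursion} to be a subpath
of~$\gamma'$ whose ends lie on~$\gamma$ but whose steps and interior vertices
do not.  If there are $r$ excursions then $|U|-|\mathcal E|=1-r$ and
$\xi\le2r+2$.
\begin{enumerate}
\item For $r=0$ the paths coincide and contribute at most
$Cn\mu^\ell\le C\mu^{2\ell}$.
\item For $r=1$ the pattern is fixed by the lengths $j$ and~$j'$ of the
shared initial and final segments, and $|\mathcal E|=2\ell-j-j'$.  The sum
over $j$ and~$j'$ is at most~$C\mu^{2\ell}$.
\item For $r\ge2$ the pattern is fixed by the two ends and the length of each
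excursion, so there are at most $(\ell+1)^{3r}$ patterns.  They contribute at
most $\mu^{2\ell}\sum_{r\ge2}(C\ell^3)^rn^{1-r}=o(\mu^{2\ell})$.
\end{enumerate}
This proves~\eqref{eq:second}.

For the first moment, the terms with defects total $o(n\mu^\ell)$.  When $H$
is empty, which has probability $1-o(1)$ uniformly in~$\gamma$, the
factorization~\eqref{eq:factor} holds at the two endpoints as well, with
$g_1$ in place of~$g_2$.  Then~\eqref{eq:cancel} applies to every step, and
the signs $\sigma_i\sigma_j$ multiply to $\sigma_u\sigma_{u'}$.  So
$\sigma_u\sigma_{u'}\E[X_\gamma\mid H=\emptyset]$ is a product~$\Pi$ whose
unperturbed value is
\begin{equation}
\Pi_0=(cn)^{-\ell}\,\theta_ug_1(\kappa_u)\,\theta_{u'}g_1(\kappa_{u'})
\prod_{i\ \text{interior}}\theta_i^2\,g_2(\kappa_i).
\end{equation}
Let $\Pi_+$ be the same product with each perturbation replaced by the bound
on its absolute value, so that $|\Pi-\Pi_0|\le\Pi_+-\Pi_0$.  Put
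$\eta=\E[\theta g_1]>0$.

We sum $\Pi_0$ over the vertices of the path one at a time.  The restriction
to distinct light vertices changes each of the $\ell+1$ sums by a relative
amount~$O(\epsilon)$, and so
\begin{equation}
\sum_\gamma\Pi_0=(1+o(1))\,\frac{n\eta^2}{c}\,\mu^{\ell-1}.
\end{equation}
On the other hand $\sum_\gamma\Pi_+\le(n/c)\,\mathbf w^T\mathbf
L^{\ell-1}\mathbf w$, where $\mathbf w=n^{-1}\sum_i[g_1(\kappa_i)+C\epsilon
e^{-\kappa_i/2}]\mathbf y_i$ has squared length $\eta^2+O(\epsilon)$.  This
upper bound has the same asymptotic value.  Hence
$\sum_\gamma|\Pi-\Pi_0|=o(n\mu^\ell)$, and~\eqref{eq:first} holds with
$\delta=\eta^2/(2c\mu)$.  The proof of the theorem is complete.

\subsection{Examples}

It is useful to compare $\Lambda$ with two simpler quantities.  From
$\sum_dd(d-1)p_d\av{f}_d=\E[\kappa^2f]$ and the Cauchy--Schwarz inequality,
\begin{equation}
\Lambda_0=\frac{(\E\theta^2)^2}{c\,\E\kappa^2}\;\le\;\Lambda\;\le\;
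\Lambda_1=\frac1c\,\E\Bigl[\frac{\theta^4}{\kappa^2}\Bigr].
\label{eq:sandwich}
\end{equation}
The lower bound is $\alpha_2^2/\alpha_1$, where $\alpha_1=\E\kappa^2/c$ and
$\alpha_2=\E\theta^2/c$ are the limiting eigenvalues of the mean adjacency
matrix.  For bounded $\kappa\ge1$, the non-backtracking matrix has a
community eigenvalue outside its bulk precisely when
$\Lambda_0>1$~\cite{SM}.  The upper bound is what $\Lambda$ would become if
$v_d$ were replaced by the true squared spin of each vertex.  Suppose
that~\eqref{eq:mono} holds, $\E\kappa^2<\infty$, and $\theta/\kappa$ is not
almost surely constant.  Then $v_d$ is strictly decreasing and $V_d>0$, so
both inequalities are strict.

In the degree-corrected block model $\theta=\rho\kappa$ for a
constant~$\rho$.  The three quantities then coincide and the condition for
detectability is $\rho^4\,\E\kappa^2>c$, in agreement with
Refs.~\cite{GLM17,GLM18} and, for constant~$\kappa$, with
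Refs.~\cite{MNS15,MNS18,Mas14}.

For the networks of Ref.~\cite{ZNN} the function~$\theta$ is constant, and
\begin{equation}
v_d=\theta^2\,\frac{M_{d-2}}{M_d}=\frac{\theta^2\,p_{d-2}}{d(d-1)\,p_d},
\end{equation}
a version of Robbins' empirical Bayes formula~\cite{Rob}.  Substituting
into~\eqref{eq:Lambda} gives the condition~\eqref{eq:headline}.

Take in particular the case worked out in that paper, in which the expected
degree is $\kappa$ or~$2\kappa$ with equal probability.  For large~$\kappa$
the degree of a vertex identifies its expected degree with exponentially
small error, so $\Lambda\sim\Lambda_1=5\theta^4/(12\kappa^3)$.  The critical
values of~$\theta$ are then as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & large $\kappa$ & $\kappa=60$\\
\hline
Adjacency matrix~\cite{ZNN} & $1.494\,\kappa^{3/4}$ & $32.2$\\
Non-backtracking matrix & $1.392\,\kappa^{3/4}$ & $30.0$\\
Exact threshold & $1.245\,\kappa^{3/4}$ & $26.8$\\
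\hline
\end{tabular}
\end{center}
The gap does not close as the degrees grow.  Throughout it the communities
can be detected in polynomial time, so the network has not lost its
structure at the spectral transition.

As a last example, let $\kappa$ have density proportional to
$\kappa^{-\zeta}$ above some positive minimum, with $\zeta>2$, and let
$\theta=\theta_0\kappa^\beta$ with $0\le\beta\le1$.  Then $\Lambda$ is
proportional to~$\theta_0^4$.  Since
$c(\Lambda_1-\Lambda)=\sum_dd(d-1)p_dV_d$, Eq.~\eqref{eq:poisson} shows that
$\Lambda$ is finite exactly when $\Lambda_1$ is, that is, when
$\E\kappa^{4\beta-2}<\infty$.  Thus arbitrarily weak communities are
detectable if and only if
\begin{equation}
\beta\ge\frac{\zeta+1}{4}.
\end{equation}
A divergent second moment of the degrees removes the threshold in the
degree-corrected model, but it does not do so in general.  For
constant~$\theta$ and $\zeta\le3$ the threshold is positive and is given
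by~\eqref{eq:headline}, even though $\Lambda_0=0$ for every~$\theta$.

\section{Conclusions}

We have found the detectability threshold for random graphs with two
symmetric communities and arbitrary expected degrees, for all dependences of
community strength on degree between the constant and the proportional.  The
threshold falls at $\Lambda=1$, with $\Lambda$ given by
Eq.~\eqref{eq:Lambda}.  It is exact at finite mean degree, and there is no
regime in which detection is possible but computationally hard.  The
agreement between the true threshold and the non-backtracking one turns out
to be a property of the degree-corrected model alone within this class.  In
the other cases the edges of low-degree vertices are more informative than
those of hubs, and a method that weights them accordingly goes further.

Several questions remain.  Our guarantee above the threshold concerns the
expected overlap, and we have not shown that the overlap is concentrated or
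found its optimal value.  Below the threshold we have ruled out recovery of
the labels, but have not treated the problem of testing the network against a
model without communities.  Nor have we considered more than two groups.  It
would also be of practical interest to know whether the non-backtracking
matrix with vertex weights~$v_d$ attains the same threshold as our sum over
paths, since it would be much faster to use.

\end{document}
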